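\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\RR{\mathbb R}
\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\QQ{\mathbb Q}
\newcommand\one{\mathbf 1}
\newcommand\tO{\tilde O}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\sos{\sqsubseteq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Separation Threshold for Certifiably Optimal Clustering\\ in Latent Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A clustering is certifiably optimal if it comes with a proof that no other partition has a better $K$-means objective. We ask how well separated the clusters must be for such a proof to be computable in polynomial time. For $n$ samples of $d$ variables from a $G$-Latent model with $K$ balanced groups, we identify the required normalized separation, up to logarithmic factors, as
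\[
\Psi=\inf_{q=1,2,\dots}\Bigl(K\max\bigl\{1,\sqrt{n^q/d}\bigr\}\Bigr)^{1/q}.
\]
The standard guarantees for the Peng-Wei semidefinite program (SDP) correspond to $q=1$. We give a deterministic polynomial-time certificate that succeeds above $\Psi$, and a lifted SDP that finds the partition to be certified. Below $\Psi$, we hide a better partition in the noise so that low-degree polynomials cannot detect it. This rules out low-degree spectral certificates and, under the low-degree conjecture, all polynomial-time certificates. In this sense, certifying a clustering can require polynomially more separation than finding it. When $n$ and $d$ are proportional and $K$ is moderately large, we determine the threshold including its constant.
\end{abstract}

\section{Introduction}
Most clustering methods return a partition with no evidence that it is the best one. This matters when the partition selects a model on which inference is then performed. With this application in mind, Eisenach and Liu \cite{EL} introduced FORCE, which pairs a solver for the Peng-Wei (P-W) SDP \cite{PW} with a dual certificate of optimality. For variable clustering in $G$-Latent models, they showed that the certificate exists at a separation close to the one at which the SDP was known to recover the clusters.

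Their work raises two questions. Is that separation the price of certification itself, or only of the P-W SDP? And can a clustering be certified whenever it can be found? We answer both, the second within the low-degree framework.

Let $\tau$ be the squared distance between the closest cluster centers in units of the noise variance; see \eqref{eq:tau}. Define
\begin{equation}\label{eq:psi}
\Psi_q=\Bigl(K\max\bigl\{1,\sqrt{n^q/d}\bigr\}\Bigr)^{1/q},\qquad \Psi_\infty=\sqrt n,\qquad \Psi=\inf_{q\ge1}\Psi_q .
\end{equation}
Let $q^*$ be the least integer with $d\le n^{q^*}$. Then $\Psi_q=K^{1/q}$ for $q<q^*$ and $\Psi_q=\sqrt n\,(K^2/d)^{1/(2q)}$ for $q\ge q^*$. Hence
\begin{equation}\label{eq:stair}
\Psi=\min\Bigl\{K^{1/(q^*-1)},\ \sqrt n\,(K^2/d)^{1/(2q^*)},\ \sqrt n\Bigr\},
\end{equation}
where the first term is omitted if $q^*=1$. As $d$ grows, $\Psi$ descends a staircase. Its flat steps are at those of the heights $K,K^{1/2},K^{1/3},\dots$ that lie below $\sqrt n$.

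Our contributions are the following.
\begin{enumerate}
\item {\bf A Certificate Beyond the P-W SDP:} We give a polynomial-time certificate that never accepts a suboptimal partition. It accepts the true one with high probability once $\tau\ge\Psi\log^Cd$, for any latent covariance and for unequal noise variances. A lifted SDP finds this partition in polynomial time when $\tau\ge n^\epsilon\Psi$, for any fixed $\epsilon>0$ (Theorem \ref{thm:upper}). For example, if $d=n^3$ and $K=\sqrt n$, the known P-W guarantees need $\tau\gtrsim n^{1/2}$, while $\Psi=n^{1/6}$.
\item {\bf A Matching Lower Bound:} When $\tau=o(\Psi/D^{3/2})$, polynomials of degree $D$ cannot distinguish the model from one in which the true partition is suboptimal (Theorem \ref{thm:lower}). This separates certification from recovery. If $d=n^{3/2}$ and $K=n^{1/4}$, then up to logarithms the clusters can be found at $\tau=n^{1/8}$, while $\Psi=n^{1/4}$.
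\item {\bf A Sharp Constant:} When $d/n$ converges and $\log d\ll K\le d^{1/2-\epsilon}$, we locate the threshold exactly. In this regime the P-W SDP attains it (Theorem \ref{thm:sharp}).
\item {\bf Extension to Unknown $K$:} The threshold $\Psi$ is unchanged when the number of groups is selected by a penalty (Theorem \ref{thm:unknown}).
\end{enumerate}

\begin{remark}
The lower bounds are theorems about low-degree polynomials. Extending them to all polynomial-time algorithms requires the low-degree conjecture \cite{KWB} for the testing problems we construct. That conjecture is unproved, and some general forms of it are false \cite{BHJK}.
\end{remark}

\begin{remark}
Our aim is to locate the limit of polynomial time. The algorithms are far slower than FORCE, and we report no experiments.
\end{remark}

\paragraph{Notation.}
The indicator vector of a set $I$ is $\one_I$, and $\one_a$ is a standard basis vector. For a data matrix $Y$, $Y_a$ is its $a$th column. The spectral norm is $\|\cdot\|$, while $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise norms. Limits are as $d\to\infty$, $\tO$ hides powers of $\log d$, and ``w.h.p.'' means with probability $1-O(1/d)$.

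\section{Preliminaries}
\subsection{Background}\label{sec:background}
\paragraph{Variable Clustering in $G$-Latent Models.}
Let $G^*$ be a partition of $[d]$ into $K\ge2$ groups, with membership matrix $A\in\{0,1\}^{d\times K}$. We observe $X=ZA^T+E\in\RR^{n\times d}$. The rows of $Z$ are $N(0,C^*)$, the rows of $E$ are $N(0,\Gamma^*)$ with $\Gamma^*$ diagonal, and all of these rows are independent. Let $m$ be the smallest group size and $\gamma=\|\Gamma^*\|_{\max}$. Set
\begin{equation}\label{eq:tau}
\Delta_{kl}=C^*_{kk}+C^*_{ll}-2C^*_{kl},\quad \Delta=\min_{k\ne l}\Delta_{kl},\quad \tau=\frac{n\Delta}{\gamma},\quad \tau_0=\log d+\sqrt{\frac{n\log d}{m}} .
\end{equation}
Given $Z$, the columns of $X$ form a Gaussian mixture of $d$ points in $\RR^n$. The minimax threshold for recovering $G^*$ is $\tau\asymp\tau_0$ \cite{BGLRV}.

We assume throughout that, for constants $\kappa$, $q_0$ and $c_0$, all groups have size at most $\kappa m$, that $d\le n^{q_0}$, and that we have a diagonal matrix $\hat\Gamma$ with
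\begin{equation}\label{eq:gamma}
\|\hat\Gamma-\Gamma^*\|_{\max}\le c_0\gamma\sqrt{\log d/n}\quad\text{w.h.p.}
\end{equation}
This is the property of $\hat\Gamma$ used in \cite{EL}, and $\hat\Gamma$ may depend on $X$. All other constants may depend on $\kappa$, $q_0$ and $c_0$.

\paragraph{$K$-means and the Peng-Wei SDP.}
Let $S=X^TX/n-\hat\Gamma$ and $B(G)=\sum_k\one_{G_k}\one_{G_k}^T/|G_k|$. The clustering problem is
\begin{equation}\label{eq:kmeans}
\text{maximize }\ip S{B(G)}\text{ over partitions $G$ of $[d]$ into $K$ nonempty groups.}
\end{equation}
If $\hat\Gamma$ is a multiple of $I$, this is ordinary $K$-means on the columns of $X$. The P-W SDP maximizes $\ip SU$ over
\[
\mathcal C=\{U:\ U\ge0,\ U\succeq0,\ U\one=\one,\ \tr U=K\}.
\]
A \emph{certifier} takes $(X,\hat\Gamma,G)$ and may accept or decline. On every input, it may accept only if $G$ solves \eqref{eq:kmeans}.

\paragraph{Sums of Squares.}
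Fix an integer $s'$ and consider polynomials in $w\in\RR^d$ and $u\in\RR^n$. Write $f\sos g$ if $g-f$ is a sum of squares plus polynomial multiples of the $w_a^2-w_a$ and of $\sum_aw_a-s'$. The degree of such a proof is the largest degree of a summand.

These inequalities can be added, and polynomials can be substituted for $u$. Two of them can be multiplied if their left sides are $\sqsupseteq0$. Cauchy-Schwarz holds by Lagrange's identity. If $f,g\sqsupseteq0$, then factoring out $(f-g)^2$ shows that
\begin{equation}\label{eq:young}
(f^i-g^i)(f^j-g^j)\sqsupseteq0,\qquad\text{and hence}\qquad f^ig^j\sos f^{i+j}+g^{i+j}.
\end{equation}

\subsection{Related Work}
\paragraph{Optimality Certificates.}
The idea of pairing a solver with a certificate is due to Bandeira \cite{B}. It was developed for $K$-means in \cite{IMPV,LLLSW,EL}, in each case through the P-W SDP. That SDP is known to be tight when $\tau\gtrsim\Psi_1$, up to logarithms \cite{BGLRV,GV}, and it attains the sharp statistical threshold for slowly growing $K$ \cite{CY}. The guarantee for FORCE also requires $\tau\gtrsim\sqrt{n\log d}$. Lemma \ref{lem:gap} below is a version of the computation behind these results.

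\paragraph{Recovery Without a Certificate.}
For isotropic noise and $d\ge\max\{n,K^2\}$, spectral projection followed by hierarchical clustering recovers $G^*$ when
\begin{equation}\label{eq:recover}
\tau\gtrsim\sqrt K+K\sqrt{n/d},
\end{equation}
up to logarithms \cite{EGV}. When $d$ is a large enough polynomial in $n$ and $K$, polylogarithmic separation suffices \cite{LL}. Low-degree lower bounds for recovery are in \cite{EGV,CV}. The rates $K^{1/q}$ appear in \cite{HL,KSS}, which use certified moment bounds and enough points for the empirical moment tensors to concentrate. These papers do not certify the $K$-means objective.

\paragraph{Sparse Singular Values.}
The closest work technically is that of Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT}. They certify a bound of roughly $\eta^{1/4}+(\eta^2n^2/d)^{1/8}$ on the normalized $\eta d$-sparse singular value of a Gaussian $n\times d$ matrix, losing a factor $n^\epsilon$ in time $d^{O(1/\epsilon)}$. This corresponds to $q=2$ below. Our certificate covers every $q$ and loses only logarithms. We borrow color coding from \cite{AYZ}, the removal of diagonal terms after Cauchy-Schwarz from \cite{GM}, and decoupling followed by iterated matrix concentration from the theory of matrix chaos \cite{BLNvH}.

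\paragraph{Quiet Planting.}
We follow \cite{BKW,BBKMW} in proving hardness of certification by hiding a good solution, and in hiding it in a top eigenspace. The moment-matching device is from \cite{DKS}, and the low-degree calculation follows \cite{MW,DHPT}. Hypercontractivity was used to exclude spectral methods in \cite{KWB}.

\section{The Algorithm}\label{sec:algorithm}
Like FORCE, the algorithm has a primal step that proposes a partition and a dual step that certifies it.

\subsection{Primal Step}
Let $\bar s=\min\{d,\lfloor\kappa d/K\rfloor\}$, so that $\max_k|G^*_k|\le\bar s\le\kappa^2m$. The \emph{lifted SDP of level $\ell$} has, for each $s'\in[\bar s]$, a linear functional $\mathcal L_{s'}$ on polynomials in $w$ of degree at most $\ell$. It must be nonnegative on squares and vanish on multiples of the $w_a^2-w_a$ and of $\sum_aw_a-s'$. The program is
\begin{equation}\label{eq:lift}
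\text{maximize }\ip SU\quad\text{s.t.}\quad U=\sum_{s'=1}^{\bar s}\frac{\mathcal L_{s'}(ww^T)}{s'}\in\mathcal C .
\end{equation}
It has size $d^{O(\ell)}$. Taking $\mathcal L_{s'}(f)=\sum_{k:|G^*_k|=s'}f(\one_{G^*_k})$ shows that $B(G^*)$ is feasible. The primal step solves \eqref{eq:lift} and proposes the connected components of the graph $\{(a,b):U_{ab}>1/(2d)\}$.

\subsection{Dual Step}
In the rest of this section $X$ is arbitrary and $G$ is any partition into $K$ groups. Its smallest and largest group sizes are $m$ and $\bar m$, and $a\sim b$ means that $a$ and $b$ share a group. Let $B=B(G)$ and $P=I-B$, and define
\[
\delta=\min_{a\not\sim b}\,(\one_a-\one_b)^T(S-PSP)(\one_a-\one_b),\qquad \off(U)=\sum_{a\not\sim b}U_{ab}.
\]

\begin{lemma}\label{lem:gap}
If $U\ge0$ and $U\succeq0$, then
\begin{equation}\label{eq:l1}
\|PUP\|_1\le\bar m\tr(PU)+4\off(U).
\end{equation}
If also $U\one=\one$, then
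\begin{equation}\label{eq:gap}
\ip S{B-U}\ge\frac\delta2\off(U)-\ip{PSP}U,\qquad \tr(PU)\le\tr U-K+\frac{\off(U)}m .
\end{equation}
\end{lemma}
\begin{proof}
Since $PUP\succeq0$, its diagonal blocks contribute at most $\bar m\tr(PUP)$ to $\|PUP\|_1$. Since $P$ is block diagonal with absolute row and column sums at most $2$, the other blocks contribute at most $4\off(U)$.

Let $T=S-PSP$ and $t_{ab}=T_{aa}+T_{bb}-2T_{ab}$. Unit row sums give $\sum_{a,b}U_{ab}t_{ab}=2\tr T-2\ip TU$, and likewise for $B$. If $a\sim b$, then $P$ fixes $\one_a-\one_b$, so $t_{ab}=0$. Hence $\ip T{B-U}=\frac12\sum_{a\not\sim b}U_{ab}t_{ab}$. With $PB=0$ this gives the first inequality in \eqref{eq:gap}. The second follows from
\[
\tr(BU)=K-\sum_k|G_k|^{-1}\sum_{a\in G_k,\,b\notin G_k}U_{ab}.\qedhere
\]
\end{proof}

It therefore suffices to bound the residual term $\ip{PSP}U$. The spectral norm of $PSP$ does so, but it ignores the fact that groups are small sets. We use sparse singular values instead.

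\subsubsection*{A Computable Bound on Sparse Singular Values}
Fix $q\ge2$ and let $r$ be the least power of two with $r\ge q$. Take a family of $O(n^q)$ colorings $\chi:[n]\to[r]$ such that the values of a random member are uniform and $q$-wise independent. Polynomials of degree less than $q$ over a binary field give such a family.

Let $Y\in[-1,1]^{n\times d}$. Given $\chi$, let $Y_a^j$ be $Y_a$ with all coordinates not of color $j$ set to zero, and put
\[
h_a=Y_a^1\otimes\dots\otimes Y_a^{q-1},\qquad f_a=Y_a^q .
\]
Let $V$ and $W$ be the Gram matrices of the $h_a$ and of the $f_a$, with their diagonals set to zero. Let $H$ be the $d^2\times d^2$ matrix with
\[
H_{(a,c),(b,e)}=V_{ab}W_{bc}V_{ce}W_{ea}
\]
if $a,b,c,e$ are distinct, and $0$ otherwise. Define
\begin{align}
\rho_q(Y)^2&=\max_\chi\Bigl[\|H\|+\|V\|_{\max}^2\bigl(n^2+2n\|W\|+2d\|W\|_{\max}^2\bigr)\Bigr],\label{eq:rho}\\
\Lambda_{q,s}(Y)&=c_q\,s\Bigl(1+ns^{-1/(q-1)}+\bigl(\rho_q(Y)/s\bigr)^{1/q}\Bigr).\notag
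\end{align}
We use the second formula when $\|Y\|_{\max}=1$, and extend it to all $Y$ by $\Lambda_{q,s}(tY)=t^2\Lambda_{q,s}(Y)$. The next lemma, proved in Section \ref{sec:general}, is our main tool.

\begin{lemma}\label{lem:sos}
The constant $c_q$ can be chosen so that the following holds for all $Y\in\RR^{n\times d}$ and $1\le s'\le s$. Let $M=\sum_aw_aY_aY_a^T$, $\Lambda=\Lambda_{q,s}(Y)$ and $p=4(q-1)$.
\begin{enumerate}
\item[(a)] $(u^TMu)^p\sos\Lambda^p\|u\|^{2p}$ in degree $O_q(1)$. In particular, $\|Yz\|^2\le\Lambda\|z\|^2$ for every $z$ with at most $s$ nonzero entries.
\item[(b)] For every integer $J\ge1$, $u^TMu\sos n^{1/(2J)}\Lambda\|u\|^2$ in degree $O_q(J)$.
\end{enumerate}
\end{lemma}

\subsubsection*{The Certificate}
The columns of the residual matrix $XP$ are dependent, so we express them through differences. For $x\in[0,1)$, let $\sigma_x$ shift each group $G_k$ cyclically by $\lfloor x|G_k|\rfloor$ places. There are at most $d$ such permutations, and
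\begin{equation}\label{eq:shift}
(XP)_a=\int_0^1\bigl(X_a-X_{\sigma_x(a)}\bigr)\,dx .
\end{equation}
The edges of a cycle can be properly colored with three colors. So the points moved by $\sigma_x$ split into three classes, within each of which the pairs $\{a,\sigma_x(a)\}$ are disjoint. For each class, form the $n\times d$ matrix whose column $a$ is $X_a-X_{\sigma_x(a)}$ if $a$ is in the class, and zero otherwise.

Let $\mathcal Y$ be the set of these at most $3d$ matrices, and let $\Lambda_q=9\max_{Y\in\mathcal Y}\Lambda_{q,m}(Y)$. Define
\begin{align*}
(\alpha_1,\beta_1)&=\bigl(\lambda_{\max}(PSP),\,0\bigr),\\
(\alpha_q,\beta_q)&=\Bigl(\|\hat\Gamma\|_{\max}+2\Bigl(1+\frac{\bar m}m\Bigr)\frac{\Lambda_q}n,\ \frac{8\Lambda_q}{nm}\Bigr)\qquad(2\le q\le q^*),\\
(\alpha_\infty,\beta_\infty)&=\bigl(\bar m\|PSP\|_{\max},\ 4\|PSP\|_{\max}\bigr).
\end{align*}
The dual step \emph{accepts} $G$ if
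\begin{equation}\label{eq:accept}
\delta/2>\alpha_q/m+\beta_q\quad\text{for some }q\in\{1,\dots,q^*,\infty\}.
\end{equation}
It uses no parameter of the model.

\subsection{Soundness and Running Time}
We count the spectral norm of an $N\times N$ matrix as $\tO(N^3)$ arithmetic operations.

\begin{theorem}\label{thm:sound}
On every input the dual step uses $\tO(d^9+nd^2)$ operations. If it accepts $G$, then $G$ is the unique solution of \eqref{eq:kmeans}.
\end{theorem}
\begin{proof}
For $2\le q\le q^*$ we have $n^q\le d^2$. There are thus $O(d^3)$ pairs $(Y,\chi)$, and each costs $\tO(d^6)$. Forming $S$ costs $O(nd^2)$.

We claim that for each $q$ and each partition $G'$, with any number of groups, $U=B(G')$ satisfies
\begin{equation}\label{eq:adm}
\ip{PSP}U\le\alpha_q\tr(PU)+\beta_q\off(U).
\end{equation}
For $q=1$ this is immediate, and for $q=\infty$ it follows from \eqref{eq:l1}. In these two cases it also holds for every $U\in\mathcal C$.

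Let $2\le q\le q^*$. By \eqref{eq:shift} and Lemma \ref{lem:sos}(a), $\|XPz\|^2\le\Lambda_q\|z\|^2$ when $z$ is $m$-sparse. For general $z$, sort the entries by magnitude and cut them into blocks of $m$. The $\ell_2$ norm of each block after the first is at most $m^{-1/2}$ times the $\ell_1$ norm of the block before it. Hence
\[
\|XPz\|^2\le2\Lambda_q\bigl(\|z\|^2+\|z\|_1^2/m\bigr).
\]
Apply this to $z_j=P\one_{G'_j}/|G'_j|^{1/2}$, noting that $PUP=\sum_jz_jz_j^T$. We have $\sum_j\|z_j\|^2=\tr(PU)$. Applying \eqref{eq:l1} to each $\one_{G'_j}\one_{G'_j}^T/|G'_j|$ gives $\sum_j\|z_j\|_1^2\le\bar m\tr(PU)+4\off(U)$. Finally, $-\ip{\hat\Gamma}{PUP}\le\|\hat\Gamma\|_{\max}\tr(PU)$. This proves \eqref{eq:adm}.

If $\tr U=K$, then \eqref{eq:gap} and \eqref{eq:adm} give
\begin{equation}\label{eq:final}
\ip S{B-U}\ge(\delta/2-\alpha_q/m-\beta_q)\off(U).
\end{equation}
A partition $G'\ne G$ with $K$ groups does not refine $G$, so $\off(B(G'))>0$.
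\end{proof}

\section{Theoretical Properties of the Certificate}\label{sec:theory}
We now show that both steps succeed at separation $\Psi$.

\begin{theorem}\label{thm:upper}
Under the $G$-Latent model of Section \ref{sec:background}, there is a constant $C$ such that:
\begin{enumerate}
\item[(a)] If $\tau\ge\Psi\log^Cd$, then w.h.p.\ the dual step accepts $G^*$.
\item[(b)] If $J\ge1$ is an integer and $\tau\ge n^{1/(2J)}\Psi\log^Cd$, then w.h.p.\ $B(G^*)$ is the only optimal $U$ in \eqref{eq:lift} at any level $\ell\ge CJ$. Moreover, every feasible $U$ with value within $\Delta/d^3$ of the optimum is rounded to $G^*$.
\end{enumerate}
\end{theorem}

For fixed $J$ the lifted SDP has polynomial size. With $J=\lceil\log n\rceil$ it has quasi-polynomial size and loses only logarithms.

\subsection{General Properties}\label{sec:general}
The usual way to bound sparse singular values is through $\sum_a\ip{Y_a}u^{2q}$. A unit vector $u$ parallel to one column already makes this sum of order $n^q$, whereas we need $\sqrt{dn^q}$ when $d<n^q$. We therefore separate the interaction of each column with itself from the interactions between different columns. The next lemma controls the latter.

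\begin{lemma}\label{lem:quartic}
Let $Y\in[-1,1]^{n\times d}$, fix $\chi$, and let $T_\chi(\omega)=\sum_{a,b}\omega_a\omega_bV_{ab}f_af_b^T$. Then $\rho_q(Y)^2\|\omega\|^4-\|T_\chi(\omega)\|_F^2$ is a sum of squares in $\omega\in\RR^d$.
\end{lemma}
\begin{proof}
We have
\[
\|T_\chi(\omega)\|_F^2=\sum_{a,b,c,e}\omega_a\omega_b\omega_c\omega_e\,V_{ab}\ip{f_b}{f_c}V_{ce}\ip{f_e}{f_a}.
\]
We split the sum into parts, each bounded with a sum of squares as remainder. The terms with $b=c$ and $e=a$ contribute at most $n^2\|V\|_{\max}^2\|\omega\|^4$. Those with $b=c$ and $e\ne a$ contribute
\[
\sum_b\omega_b^2\|f_b\|^2\sum_{a,e}(\omega_aV_{ab})W_{ae}(\omega_eV_{eb})\sos n\|W\|\|V\|_{\max}^2\|\omega\|^4,
\]
and so do those with $b\ne c$ and $e=a$.

In the remaining terms both inner products are entries of $W$. Those with $a=c$ contribute
\[
\sum_a\omega_a^2\Bigl(\sum_b\omega_bV_{ab}W_{ab}\Bigr)^2\sos d\|V\|_{\max}^2\|W\|_{\max}^2\|\omega\|^4,
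\]
and so do those with $b=e$. The terms with both $a=c$ and $b=e$ have been counted twice, which is harmless because they are squares. What is left is $(\omega\otimes\omega)^TH(\omega\otimes\omega)\sos\|H\|\|\omega\|^4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sos}(a)]
Assume $\|Y\|_{\max}=1$ and write $\rho=\rho_q(Y)$. Let $\lambda\ge1$ be a large constant depending on $q$, and put
\begin{gather*}
t=\lambda\bigl(1+ns^{-1/(q-1)}+(\rho/s)^{1/q}\bigr),\qquad y_a=\ip{Y_a}u,\qquad \nu=\|u\|^2,\qquad \omega_a=w_ay_a^{q-2},\\
\theta=\sum_aw_ay_a^{2q-2},\qquad \Theta_0=s(t\nu)^{q-1},\qquad \Theta=\theta+\Theta_0 .
\end{gather*}
Applying \eqref{eq:young} to $y_a^2$ and $t\nu$ gives
\begin{equation}\label{eq:interp}
\nu^i\sum_aw_ay_a^{2(q-1-i)}\sos t^{-i}\Theta\qquad(0\le i\le q-1).
\end{equation}

\noindent{\bf Step 1: Passing to distinct samples.}
Fix $a$, and let $\xi_i=Y_{ia}u_i$ and $\pi_j=\sum_i\xi_i^j$. Let $\hat y_a$ be the sum of $\xi_{i_1}\cdots\xi_{i_q}$ over distinct $i_1,\dots,i_q$. By inclusion-exclusion, $\hat y_a-y_a^q$ is a linear combination of terms $y_a^{q-k}\pi_{j_1}\cdots\pi_{j_l}$, with coefficients depending only on $q$. Here every $j_i\ge2$ and $k=\sum_ij_i\in[2,q]$.

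Since $|Y_{ia}|\le1$, we have $\pi_{2j}\sos\nu^j$ for $j\ge1$, and $\pi_j^2\sos\pi_2\pi_{2j-2}\sos\nu^j$ for $j\ge2$. Therefore
\begin{align*}
\pm y_a^{q-2}\cdot y_a^{q-k}\pi_{j_1}\cdots\pi_{j_l}&=\pm\sum_i\bigl(y_a^{q-2}\xi_i\bigr)\bigl(y_a^{q-k}\xi_i^{j_1-1}\pi_{j_2}\cdots\pi_{j_l}\bigr)\\
&\sos y_a^{2(q-2)}\nu+y_a^{2(q-k)}\nu^{k-1}.
\end{align*}
Multiply by $w_a$, sum over $a$, and use \eqref{eq:interp} with $i=1$ and $i=k-1$. With $\Pi=\sum_a\omega_a\hat y_a$, we get $\theta-\Pi\sos O_q(1/t)\,\Theta$. For large $\lambda$ this gives
\begin{equation}\label{eq:step1}
\tfrac34\Theta\sos\Pi+\Theta_0 .
\end{equation}

\noindent{\bf Step 2: Bounding $\Pi$.}
By $q$-wise independence, $\EE_\chi\prod_{j\le q}\ip{Y_a^j}u=r^{-q}\hat y_a$. So
\[
\Pi=r^q\,\EE_\chi\Bigl\langle\sum_a\omega_a\ip{f_a}uh_a,\ u^{\otimes(q-1)}\Bigr\rangle .
\]
Cauchy-Schwarz and $\|h_a\|^2\le n^{q-1}$ give
\[
\Pi^2\sos r^{2q}\nu^{q-1}\,\EE_\chi\Bigl[n^{q-1}\sum_a\omega_a^2\ip{f_a}u^2+u^TT_\chi(\omega)u\Bigr].
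\]
Now $\EE_\chi\ip{f_a}u^2=r^{-2}y_a^2+(r^{-1}-r^{-2})\pi_2\sos y_a^2+\nu$. By \eqref{eq:interp}, it follows that $\EE_\chi\sum_a\omega_a^2\ip{f_a}u^2\sos2\Theta$. By Lemma \ref{lem:quartic} and \eqref{eq:interp},
\[
\bigl(\EE_\chi u^TT_\chi(\omega)u\bigr)^2\sos\rho^2\nu^2\|\omega\|^4\sos(\rho/t)^2\Theta^2 .
\]
Both $n^{q-1}$ and $\rho/t$ are at most $st^{q-1}/\lambda$. Squaring the bound on $\Pi^2$, we find that for large $\lambda$,
\[
\Pi^4\sos10r^{4q}\lambda^{-2}\Theta_0^2\Theta^2\sos\Theta^4/32 .
\]

\noindent{\bf Step 3: Conclusion.}
By \eqref{eq:step1}, $(3/4)^4\Theta^4\sos8\Pi^4+8\Theta_0^4$. With Step 2 this gives $\Theta^4\sos(4\Theta_0)^4$. Next, by \eqref{eq:young},
\[
\tfrac12\sum_{a,b}w_aw_b(y_a^2-y_b^2)(y_a^{2j}-y_b^{2j})\sqsupseteq0,
\]
which implies $(u^TMu)\sum_aw_ay_a^{2j}\sos s\sum_aw_ay_a^{2j+2}$. Iterating gives $(u^TMu)^{q-1}\sos s^{q-2}\Theta$. Hence $(u^TMu)^p\sos(4st\nu)^p$, which is the claim with $c_q=4\lambda$. Evaluating at indicator vectors $w$ gives the statement about sparse $z$.
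\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sos}(b)]
Assume $\Lambda>0$ and let $v=Mu$. Cauchy-Schwarz gives $\|v\|^4=(u^TMv)^2\sos(u^TMu)(v^TMv)$. By part (a),
\[
\|v\|^{4p}\sos\Lambda^{2p}\|u\|^{2p}\|v\|^{2p}\sos\tfrac12\Lambda^{4p}\|u\|^{4p}+\tfrac12\|v\|^{4p}.
\]
So $\|Mu\|^{4p}\sos\Lambda^{4p}\|u\|^{4p}$. By iteration, $\|M^J\one_i\|^{4p}\sos\Lambda^{4pJ}$ for each $i\in[n]$.

The univariate polynomial $g_k(x)=x^{2k}-2kx+2k-1$ is nonnegative, so it is a sum of squares. Taking $k=p$ and $x=\|M^J\one_i\|^2/\Lambda^{2J}$ gives $\|M^J\one_i\|^2\sos\Lambda^{2J}$. With $\Lambda'=n^{1/(2J)}\Lambda$, we get
\[
u^TM^{2J}u\sos\|M^J\|_F^2\|u\|^2\sos(\Lambda')^{2J}\|u\|^2 .
\]
Since $M$ is symmetric, $u^Tg_J(M/\Lambda')u$ is a sum of squares. Thus $u^TMu\sos\Lambda'\|u\|^2$.
\end{proof}

\subsection{Properties under the $G$-Latent Model}
We need two probabilistic estimates, both proved in Appendix \ref{app:upper}.

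\begin{lemma}\label{lem:rho}
Fix $q\ge2$ and $c>0$. Suppose $n^{q-1}\le d$ and $Y\in[-1,1]^{n\times d}$ has independent mean-zero entries. Then $\rho_q(Y)=\tO(d+\sqrt{dn^q})$ with probability $1-O(d^{-c})$.
\end{lemma}

\begin{lemma}\label{lem:margin}
If $\tau/\tau_0\to\infty$, then w.h.p.\ $\delta\ge(1-o(1))\Delta$ at $G=G^*$.
\end{lemma}

\subsubsection*{Proof of Theorem \ref{thm:upper}}
Take $G=G^*$, so that $XP=EP$ and $PSP=P(E^TE/n-\hat\Gamma)P$. For every $q$ we have $\Psi_q\ge1$ and $\Psi_q\ge\sqrt n\,(K/d)^{1/(2q)}\ge\sqrt{nK/d}$. Hence $\tau_0=O(\Psi\log d)$, and Lemma \ref{lem:margin} applies once $C>1$.

\medskip\noindent{\bf Part (a).}
By \eqref{eq:stair}, $\Psi=\Psi_q$ for some $q\in\{1,\dots,q^*,\infty\}$. We show that for this $q$, w.h.p.,
\begin{equation}\label{eq:noise}
\alpha_q/m+\beta_q=\tO(\gamma\Psi/n).
\end{equation}
For large $C$ the right side is $o(\Delta)$, so \eqref{eq:accept} holds.

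For $q=1$, Lemma \ref{lem:facts}(a) and \eqref{eq:gamma} give $\alpha_1=O(\gamma(d+\sqrt{dn})/n)$. For $q=\infty$, Lemma \ref{lem:facts}(b) and \eqref{eq:gamma} give
\[
\|PSP\|_{\max}\le4\|E^TE/n-\hat\Gamma\|_{\max}=\tO(\gamma/\sqrt n).
\]
Both imply \eqref{eq:noise}.

Now let $2\le q\le q^*$, so that $n^{q-1}<d$. Since $\Psi\le\sqrt n$,
\begin{equation}\label{eq:small}
\frac dK\Psi^{q-1}=\frac{\max\{d,\sqrt{dn^q}\}}{\Psi}\ge n^{q-1},\qquad\text{and so}\qquad \frac nm\le nm^{-1/(q-1)}=O(\Psi).
\end{equation}
Each $Y\in\mathcal Y\cup\{E\}$ has independent centered Gaussian entries, some possibly zero, with variances at most $2\gamma$. Conditionally on their absolute values, $Y/\|Y\|_{\max}$ satisfies the hypotheses of Lemma \ref{lem:rho}. Also $\|Y\|_{\max}^2=O(\gamma\log d)$ for all these $Y$, w.h.p. A union bound and \eqref{eq:small} give, w.h.p.,
\begin{equation}\label{eq:Lambda}
\Lambda_q=\tO(\gamma m\Psi),\qquad \Lambda_{q,\bar s}(E)=\tO(\gamma m\Psi),\qquad \|\hat\Gamma\|_{\max}=O(\gamma)=O(\gamma m\Psi/n).
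\end{equation}
This proves \eqref{eq:noise}.

\medskip\noindent{\bf Part (b).}
We show that every feasible $U$ satisfies an inequality of the form \eqref{eq:adm} with $\alpha/m+\beta=o(\Delta)$. For $q\in\{1,\infty\}$ this has been done, since \eqref{eq:adm} then holds on all of $\mathcal C$.

Otherwise let $\Lambda'=n^{1/(2J)}\Lambda_{q,\bar s}(E)$ and fix $s'\le\bar s$. Put $u=EPw$, $y_a=\ip{E_a}u$ and $c_{ab}=B_{ab}w_a(1-w_b)$. Then $0\sos c_{ab}\sos B_{ab}w_a$. Modulo the relations $w_a^2=w_a$,
\[
\sum_{a,b}c_{ab}=w^TPw,\qquad \sum_{a,b}c_{ab}(y_a-y_b)=w^TPy=\|u\|^2 .
\]
For any $t>0$ we have $y_a-y_b\sos t/2+(y_a^2+y_b^2)/t$. Lemma \ref{lem:sos}(b) gives $\sum_aw_ay_a^2\sos\Lambda'\|u\|^2$. Lemma \ref{lem:sos}(a) gives $\sum_{b\in G^*_k}E_bE_b^T\preceq\Lambda'I$ for each $k$, so $\sum_bB_{ab}y_b^2\sos\Lambda'\|u\|^2/m$. Therefore
\[
\|u\|^2\sos\frac t2\,w^TPw+\frac{(1+\kappa^2)\Lambda'}t\|u\|^2 .
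\]
Taking $t=2(1+\kappa^2)\Lambda'$ yields $\|EPw\|^2\sos t\,w^TPw$ in degree $O(J)$. Apply $\mathcal L_{s'}/s'$ and sum over $s'$ to get
\[
\ip{PSP}U\le\bigl(t/n+\|\hat\Gamma\|_{\max}\bigr)\tr(PU).
\]
By \eqref{eq:Lambda}, the coefficient is $o(m\Delta)$ for large $C$.

As in \eqref{eq:final}, we now have $\ip S{B-U}\ge\frac\Delta4\off(U)$. The eigenvalues of $U\in\mathcal C$ lie in $[0,1]$, so $\|U\|_F^2\le K$. Hence
\[
\|U-B\|_F^2\le2\tr(PU)\le2\off(U)\le\frac8\Delta\ip S{B-U}.
\]
This gives uniqueness. If $\ip S{B-U}\le\Delta/d^3$ and $d>32$, it also gives $\|U-B\|_{\max}<1/(2d)$, so the rounding returns $G^*$.\qed

\section{Limits of Efficient Certification}\label{sec:lower}
In this section $\QQ$ is the law of $X$ in the \emph{symmetric model}: $C^*=\frac\Delta2I$, $\Gamma^*=\hat\Gamma=I$, and all groups have size $m$. Write $B^*=B(G^*)$. The rows of $ZA^T$ are then $N(0,\frac{m\Delta}2B^*)$.

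Call a law $\PP$ \emph{$D$-indistinguishable} from a law $\QQ$ if, uniformly over polynomials $f$ of degree at most $D$,
\begin{equation}\label{eq:indist}
|\EE_\PP f-\EE_\QQ f|\le o(1)\sqrt{\Var_\QQ f}\qquad\text{and}\qquad \EE_\PP f^2=(1+o(1))\,\EE_\QQ f^2 .
\end{equation}
The polynomials may depend on $G^*$, so the difficulty does not lie in finding the partition.

\begin{theorem}\label{thm:lower}
Let $D=D(d)\ge1$ be an integer, and suppose $\tau_0\le\tau=o(\Psi/D^{3/2})$. Then there is a law $\PP$ that is $D$-indistinguishable from $\QQ$ and under which, with probability $1-o(1)$, $G^*$ does not solve \eqref{eq:kmeans}.
\end{theorem}

\begin{corollary}\label{cor:lower}
Under the hypotheses of Theorem \ref{thm:lower}:
\begin{enumerate}
\item[(a)] Any certifier that accepts $G^*$ with $\QQ$-probability $1-o(1)$ distinguishes $\PP$ from $\QQ$ with error $o(1)$.
\item[(b)] Let $M(X)$ be a symmetric matrix of any size whose entries are polynomials of degree at most $D/k$. If $\|M(X)\|<1$ implies that $G^*$ solves \eqref{eq:kmeans}, then $\EE_\QQ\tr M^{2k}\ge1-o(1)$.
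\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is immediate. In (b), $\tr M^{2k}=\|M^k\|_F^2$ is a sum of squares of polynomials of degree at most $D$. It is at least $1$ with $\PP$-probability $1-o(1)$. Now apply \eqref{eq:indist}.
\end{proof}

Take $D\asymp\log^2d$. By (a), the low-degree conjecture excludes polynomial-time certification at $\tau=o(\Psi/\log^3d)$. Part (b) needs no conjecture. With $k\asymp\log^2d$, it shows that a valid spectral test of polynomial size and constant degree has $(\EE_\QQ\|M\|^{2k})^{1/(2k)}\ge1-o(1)$.

\begin{remark}
Let $K=n^a$ and $d=n^b$, with $a>0$ and $\max\{1,2a\}<b<2$. Then $\Psi=\min\{K,\sqrt K(n^2/d)^{1/4}\}$, which exceeds the recovery rate \eqref{eq:recover} by a power of $n$. Throughout this region, certification needs polynomially more separation than recovery.
\end{remark}

\subsection{Hiding a Better Partition}
The competing partition merges two true groups and spends the spare group on a direction hidden in the noise.

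\begin{lemma}\label{lem:swap}
Let $G_0\subset[d]$ with $0<|G_0|<m$. Form $G'$ from $G^*$ by moving $G_0$ into a new group and merging what remains of $G_1^*$ and $G_2^*$. Then $G'$ has $K$ groups, and $F=B(G')-B^*$ satisfies
\[
\tr F=0,\qquad -\ip{B^*}F=\tfrac12\|F\|_F^2\le1+|G_0|/m .
\]
\end{lemma}
\begin{proof}
No group is emptied, so both matrices are projections of rank $K$. Hence $-\ip{B^*}F$ and $\frac12\|F\|_F^2$ both equal $\tr((I-B^*)B(G'))$. By \eqref{eq:gap}, this is at most $\off(B(G'))/m$. The new group contributes at most $|G_0|$ to $\off(B(G'))$. The merged group has parts of sizes $m_1,m_2\le m$ and contributes $2m_1m_2/(m_1+m_2)\le m$.
\end{proof}

Let $\mu$ be a law on $\RR$. To \emph{plant $\mu$} in $d'$ columns of a standard Gaussian matrix with $n$ rows, draw a uniform unit vector $v\in\RR^n$. Then replace the component of each of these columns along $v$ by an independent $\xi_a\sim\mu$. Let $\mathsf h_j$ be the orthonormal Hermite polynomials and $\hat\mu_j=\EE_\mu\mathsf h_j$. The following lemma is proved in Appendix \ref{app:lower}.

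\begin{lemma}\label{lem:lowdeg}
Let $\mu$ have a density in $L^2(N(0,1))$ relative to $N(0,1)$. Suppose $\hat\mu_j=0$ for $1\le j<j_0$ and $|\hat\mu_j|\le C\eta g^{j/2}$ for $j\ge j_0$, where $C$ is a constant. Put $x=g(2D)^{3/2}/\sqrt n$. If $x\to0$ and $d'\eta^2x^{j_0}\to0$, then the planted matrix is $D$-indistinguishable from a standard Gaussian one.
\end{lemma}

\subsubsection*{Proof of Theorem \ref{thm:lower}}
We have $\Psi\le\sqrt n\le\sqrt m\,\tau_0$ and $\Psi\le\Psi_1\le K\tau_0$. Since $\tau_0=o(\Psi)$, both $m$ and $K$ tend to infinity. Put
\[
K'=\min\{K,m\},\qquad \eta=8/K',\qquad g=2\tau .
\]
Let $q=q^*$ if $K\le m$, and $q=1$ otherwise.

\medskip\noindent{\bf Step 1: The planted law.}
Let $\varphi$ be the standard normal density, and set
\[
\mu(y)=(1-\eta)\varphi(y)+\frac\eta2\bigl(\varphi(y-\sqrt g)+\varphi(y+\sqrt g)\bigr)-\eta\,\psi(y)\,\one\{|y|\le1\}.
\]
Here $\psi$ is the polynomial of degree less than $2q$ determined as follows. For $0\le j<2q$, the integral $\int_{-1}^1\psi\,\mathsf h_j$ equals $g^{j/2}/\sqrt{j!}$ if $j$ is even and positive, and $0$ otherwise.

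If $q=1$, then $\psi=0$. If $q\ge2$, then $|\psi|=O(g^{q-1})$ on $[-1,1]$, and $\eta g^{q-1}\to0$ because $\Psi\le K^{1/(q-1)}$. So $\mu$ is a probability density for large $d$.

Recall that $\EE\,\mathsf h_j(N(y,1))=y^j/\sqrt{j!}$. Thus $\hat\mu_j=0$ for $1\le j<2q$. Since $\int_{-1}^1|\mathsf h_j|\le1/\varphi(1)$, we also have $|\hat\mu_j|\le C\eta g^{j/2}$ for $j\ge2q$. Define $\PP$ by planting $\mu$ in the $d'=K'm$ columns of $E$ that belong to the first $K'$ groups.

\medskip\noindent{\bf Step 2: Indistinguishability.}
We have $x=o(\Psi/\sqrt n)=o(1)$ and $d'\eta^2=64m/K'$. If $K>m$, then $d'\eta^2=64$. If $K\le m$, then \eqref{eq:stair} gives $(\Psi/\sqrt n)^{2q}\le K^2/d=K/m$. In both cases $d'\eta^2x^{2q}\to0$. Apply Lemma \ref{lem:lowdeg} conditionally on $Z$ and average to obtain \eqref{eq:indist}.

\medskip\noindent{\bf Step 3: The better partition.}
Since $\mu([\sqrt g,\infty))\ge2/K'$, with probability $1-o(1)$ there is a set $G_0$ of $m-1$ planted variables with $\xi_a\ge\sqrt g$. Choose $G_0$ as a function of $\xi$, and take $G'$ and $F$ from Lemma \ref{lem:swap}. The matrix $F$ is supported on the planted variables, so we extend $\xi$ by zeros. As $\tr F=0$, it suffices to show that $\ip{X^TX}F>0$.

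Rotating $\RR^n$ changes neither $X^TX$ nor the law of $Z$, so we may assume $v=\one_1$. Rows $2,\dots,n$ of $X$ are then independent $N(0,I+\frac{m\Delta}2B^*)$ vectors, independent of $F$. Given $F$, their contribution to $\ip{X^TX}F$ has mean
\[
(n-1)\frac{m\Delta}2\ip{B^*}F\ge-m\tau .
\]
Its standard deviation is $O(\sqrt n\,(1+m\Delta))$. This is $o(m\tau)$, because $\tau\ge\tau_0$ and $n\to\infty$.

On the planted variables the first row is $\xi+\zeta$, where $\zeta\sim N(0,\frac{m\Delta}2B^*)$ is independent of $\xi$. Let $b=\|B(G')\xi\|^2\ge(m-1)g$. Since $\mu$ has mean zero and variance at most $1+\eta g$,
\[
\EE\|B^*\xi\|^2\le K'+8g=o(mg).
\]
So $\xi^TF\xi=(1-o_P(1))b$ and $\|F\xi\|=O_P(\sqrt b)$. Moreover $\zeta^TF\xi=O_P(\sqrt{m\Delta b})$ and $\zeta^TF\zeta=O_P(m\Delta)$. Both are $o_P(b)$, since $m\Delta=m\tau/n$.

The first row therefore contributes at least $(2-o_P(1))m\tau$. In total, $\ip{X^TX}F\ge(1-o_P(1))m\tau$.\qed

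\subsection{The Sharp Constant in the Proportional Regime}
The experiments in \cite{EL} take $n=d$ and show an abrupt transition in the existence of their certificate. In this regime we can locate the transition for the best efficient certificate.

\begin{theorem}\label{thm:sharp}
Fix $\epsilon>0$. In the symmetric model, suppose that $d/n\to\varrho\in(0,\infty)$, $K/\log d\to\infty$ and $K\le d^{1/2-\epsilon}$.
\begin{enumerate}
\item[(a)] If $m\Delta\ge2\varrho+4\sqrt\varrho+\epsilon$, then with probability $1-o(1)$ the dual step accepts $G^*$ with $q=1$, and the P-W SDP is tight.
\item[(b)] If $m\Delta\le2\varrho+4\sqrt\varrho-\epsilon$, then any certifier that accepts $G^*$ with probability $1-o(1)$ yields, by a randomized polynomial-time reduction, a test with error $o(1)$ between a standard Gaussian matrix and a law that is $\lfloor d^{\epsilon/5}\rfloor$-indistinguishable from it.
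\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}.

\section{Extension to Unknown $K$}
When $K$ is unknown, one can replace the constraint on the number of groups by a penalty $\lambda>0$, as in \cite{EL}:
\begin{equation}\label{eq:pen}
\text{maximize }\ip{S-\lambda I}{B(G)}\text{ over all partitions $G$ of $[d]$.}
\end{equation}

\begin{theorem}\label{thm:unknown}
If \eqref{eq:accept} holds for $q$, then $G$ is the unique solution of \eqref{eq:pen} whenever
\[
\alpha_q<\lambda<m(\delta/2-\beta_q).
\]
Under the hypothesis of Theorem \ref{thm:upper}(a), w.h.p.\ some $q$ gives, at $G^*$, a lower endpoint $\tO(\gamma m\Psi/n)$ and an upper endpoint at least $m\Delta/4$. Under the law $\PP$ of Theorem \ref{thm:lower}, with probability $1-o(1)$, $G^*$ solves \eqref{eq:pen} for no $\lambda$.
\end{theorem}
\begin{proof}
For $U=B(G')$, inequalities \eqref{eq:gap} and \eqref{eq:adm} give
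\[
\ip{S-\lambda I}{B-U}\ge(\delta/2-\beta_q-\lambda/m)\off(U)+(\lambda-\alpha_q)\tr(PU).
\]
If $G'\ne G$, then either $\off(U)>0$, or $G'$ strictly refines $G$ and $\tr(PU)>0$. The second claim follows from \eqref{eq:noise} and Lemma \ref{lem:margin}. The third holds because the better partition in Theorem \ref{thm:lower} also has $K$ groups.
\end{proof}

\section{Conclusion}
For balanced $G$-Latent models, $K$-means optimality can be certified in polynomial time at separation $\Psi$, up to logarithms, and low-degree methods can do no better. The P-W SDP is therefore optimal up to logarithms when $\Psi=\Psi_1$, and it has the optimal constant in the proportional regime of Theorem \ref{thm:sharp}. When the variables far outnumber the samples, higher moments improve on its known guarantees by polynomial factors. Even then, certification can be harder than recovery.

Three questions remain open. Can the certificate be evaluated fast enough for practical use? Can the factor $n^\epsilon$ be removed from the lifted SDP at constant level? And can the lower bound be derived from a standard assumption such as the hardness of planted clique?

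\begin{thebibliography}{99}\small
\bibitem{AYZ} N. Alon, R. Yuster and U. Zwick. Color-coding. \emph{J. ACM} 42, 1995.
\bibitem{B} A. Bandeira. A note on probably certifiably correct algorithms. \emph{C. R. Math.} 354, 2016.
\bibitem{BBKMW} A. Bandeira, J. Banks, D. Kunisky, C. Moore and A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. \emph{COLT}, 2021.
\bibitem{BKW} A. Bandeira, D. Kunisky and A. Wein. Computational hardness of certifying bounds on constrained PCA problems. arXiv:1902.07324.
\bibitem{BLNvH} A. Bandeira, K. Lucca, P. Nizi\'c-Nikolac and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. \emph{STOC}, 2025.
\bibitem{BHJK} R. Buhai, J. Hsieh, A. Jain and P. Kothari. The quasi-polynomial low-degree conjecture is false. \emph{FOCS}, 2025.
\bibitem{BGLRV} F. Bunea, C. Giraud, X. Luo, M. Royer and N. Verzelen. Model assisted variable clustering: minimax-optimal recovery and algorithms. arXiv:1508.01939.
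\bibitem{CV} A. Carpentier and N. Verzelen. Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023.
\bibitem{CY} X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. \emph{IEEE Trans. Inform. Theory} 67, 2021.
\bibitem{DHPT} I. Diakonikolas, S. Hopkins, A. Pensia and S. Tiegel. SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more. arXiv:2412.21203.
\bibitem{DKS} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{EL} C. Eisenach and H. Liu. Efficient, certifiably optimal clustering with applications to latent variable graphical models. arXiv:1806.00530.
\bibitem{EGV} B. Even, C. Giraud and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.
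\bibitem{GM} R. Ge and T. Ma. Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. \emph{APPROX/RANDOM}, 2015.
\bibitem{GV} C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed $K$-means. \emph{Math. Stat. Learn.} 1, 2018.
\bibitem{HL} S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. \emph{STOC}, 2018.
\bibitem{IMPV} T. Iguchi, D. Mixon, J. Peterson and S. Villar. Probably certifiably correct $k$-means clustering. arXiv:1509.07983.
\bibitem{J} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KSS} P. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. \emph{STOC}, 2018.
\bibitem{KWB} D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
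\bibitem{LL} J. Li and A. Liu. Clustering mixtures with almost optimal separation in polynomial time. arXiv:2112.00706.
\bibitem{LLLSW} X. Li, Y. Li, S. Ling, T. Strohmer and K. Wei. When do birds of a feather flock together? $k$-means, proximity, and conic programming. arXiv:1710.06008.
\bibitem{MW} C. Mao and A. Wein. Optimal spectral recovery of a planted vector in a subspace. \emph{Bernoulli} 31, 2025.
\bibitem{M} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{PW} J. Peng and Y. Wei. Approximating $K$-means-type clustering via semidefinite programming. \emph{SIAM J. Optim.} 18, 2007.
\bibitem{T} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{V} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

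\appendix
\section{Proofs Omitted in Section \ref{sec:theory}}\label{app:upper}
\subsubsection*{Proof of Lemma \ref{lem:rho}}
Call a bound \emph{likely} if it holds with probability $1-O(d^{-c})$, where $c$ can be made any constant by changing the constants hidden in $\tO$. There are $O(d^2)$ colorings, so we may fix $\chi$.

We use Lemma \ref{lem:facts}(c) in the following form. Let $M_i\succeq0$ be independent matrices of size $d^{O(1)}$. If $\max_i\|M_i\|\le R$ is likely, then so is
\begin{equation}\label{eq:chernoff}
\Bigl\|\sum_iM_i\Bigr\|=\tO\Bigl(\Bigl\|\sum_i\EE M_i\Bigr\|+R\Bigr).
\end{equation}
To see this, apply the lemma to $M_i\one\{\|M_i\|\le R\}$. The same holds for conditionally independent matrices, with conditional expectations.

\medskip\noindent{\bf Step 1: Basic bounds.}
Let $\phi_a=h_a\otimes f_a$ and $\Omega=d+n^q$. Distinct colors use independent coordinates, so the second moment matrices of $h_a$, $f_a$ and $\phi_a$ are all $\preceq I$. Their squared lengths are at most $n^{q-1}\le d$, $n\le d$ and $n^q$, respectively. By Hoeffding's inequality and \eqref{eq:chernoff}, the following are likely:
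\begin{gather*}
\|V\|_{\max}^2=\tO(n^{q-1}),\qquad \|W\|_{\max}^2=\tO(n),\\
\Bigl\|\sum_ah_ah_a^T\Bigr\|+\Bigl\|\sum_af_af_a^T\Bigr\|=\tO(d),\qquad \Bigl\|\sum_a\phi_a\phi_a^T\Bigr\|=\tO(\Omega).
\end{gather*}
In particular $\|W\|=\tO(d)$, and the second term in \eqref{eq:rho} is $\tO(dn^q)$. It remains to show that $\|H\|=\tO(d\Omega)$.

\medskip\noindent{\bf Step 2: Decoupling.}
Assign each index independently and uniformly to one of $I_1,\dots,I_4$. Let $H^I$ keep the entries of $H$ with $(a,b,c,e)\in I_1\times I_2\times I_3\times I_4$. Then $H=4^4\,\EE_IH^I$.

It suffices to show that $\|H^I\|=\tO(d\Omega)$ is likely for each fixed assignment. Indeed, by Markov's inequality it is then likely that this bound fails for at most a fraction $d^{-6}$ of the assignments. These contribute $O(1)$, since always $\|H^I\|\le d^2n^{2q}\le d^6$.

\medskip\noindent{\bf Step 3: Factoring $H^I$.}
Let $N$ have rows $(h_a\otimes f_c)\otimes(h_c\otimes f_a)$ for $(a,c)\in I_1\times I_3$. Column $(b,e)$ of $H^I$ is $N(\phi_b\otimes\phi_e)$. After a fixed permutation of coordinates, the rows of $N$ are $\phi_a\otimes\phi_c$. Hence $\|N\|^2=\tO(\Omega^2)$.

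For $e\in I_4$, the rows of $N(I\otimes\phi_e)$ are $V_{ce}W_{ea}\,h_a\otimes f_c$. For $b\in I_2$, the rows of $N(\phi_b\otimes I)$ are $V_{ab}W_{bc}\,h_c\otimes f_a$. Step 1 therefore gives
\begin{equation}\label{eq:slices}
\|N(I\otimes\phi_e)\|^2+\|N(\phi_b\otimes I)\|^2=\tO(n^qd^2).
\end{equation}

\medskip\noindent{\bf Step 4: Summing over $e$ and then $b$.}
Let $\Phi=\sum_{e\in I_4}\phi_e\phi_e^T$. Given $N$, the matrices $N(I\otimes\phi_e\phi_e^T)N^T$ are independent with means $\preceq NN^T$. By \eqref{eq:chernoff} and \eqref{eq:slices}, it is likely that
\[
\|N(I\otimes\Phi)N^T\|=\tO(d\Omega^2+n^qd^2)=\tO(d\Omega^2).
\]
Given $N$ and $\Phi$, the matrices $N(\phi_b\phi_b^T\otimes\Phi)N^T$ for $b\in I_2$ are independent, and their sum is $H^I(H^I)^T$. Their means are $\preceq N(I\otimes\Phi)N^T$. Their norms are at most $\|N(\phi_b\otimes I)\|^2\|\Phi\|=\tO(n^qd^2\Omega)$. A last use of \eqref{eq:chernoff} gives $\|H^I\|^2=\tO(d^2\Omega^2)$.\qed

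\subsubsection*{Proof of Lemma \ref{lem:margin}}
Let $a\in G^*_k$ and $b\in G^*_l$ with $k\ne l$. Put $v=\one_a-\one_b$, $v'=Bv$ and $v''=2v-v'$. Then
\[
v^T(S-PSP)v=v'^TSv'',\qquad A^Tv'=A^Tv''=\one_k-\one_l .
\]
Also $\|v'\|_\infty\le1/m$, $\|v'\|^2\le2/m$, $\|v''\|_1\le6$ and $\|v''\|^2\le8$.

Corresponding entries of $Xv'$ and $Xv''$ form independent Gaussian pairs. Their covariance is $\Delta_{kl}+v'^T\Gamma^*v''$, and their variances are at most $\Delta_{kl}+2\gamma/m$ and $\Delta_{kl}+8\gamma$. By Lemma \ref{lem:facts}(b) and \eqref{eq:gamma}, w.h.p.\ for all $a$ and $b$,
\[
|v'^TSv''-\Delta_{kl}|\le C\sqrt{\frac{\log d}n}\Bigl(\Delta_{kl}+\sqrt{\gamma\Delta_{kl}}+\frac\gamma{\sqrt m}\Bigr).
\]
Since $\Delta_{kl}\ge\gamma\tau/n$, the right side is at most $C\Delta_{kl}\bigl(\sqrt{\log d/n}+\sqrt{\tau_0/\tau}+\tau_0/\tau\bigr)=o(\Delta_{kl})$.\qed

\section{Proofs Omitted in Section \ref{sec:lower}}\label{app:lower}
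\subsubsection*{Proof of Lemma \ref{lem:lowdeg}}
Norms and inner products of functions are taken under the standard Gaussian law of $E$. The likelihood ratio is
\[
L=\EE_v\prod_{a\le d'}\sum_j\hat\mu_j\mathsf h_j(\ip{E_a}v).
\]
Let $L_t$ be its Hermite component of degree $t$. We have $\EE\,\mathsf h_i(\ip{E_a}v)\mathsf h_j(\ip{E_a}{v'})=\one\{i=j\}\ip v{v'}^j$. So, with $v'$ an independent copy of $v$,
\[
\|L_t\|_2^2=\EE\ip v{v'}^t\sum_{j_1+\dots+j_{d'}=t}\ \prod_a\hat\mu_{j_a}^2 .
\]
Since $0\le\EE\ip v{v'}^t\le(t/n)^{t/2}$,
\[
\varepsilon^2:=\sum_{t=1}^{2D}(2D)^t\|L_t\|_2^2\le\Bigl(1+C^2\eta^2\sum_{j\ge j_0}x^j\Bigr)^{d'}-1\to0 .
\]
Cauchy-Schwarz now gives the first part of \eqref{eq:indist}. For the second, H\"older's inequality and Lemma \ref{lem:facts}(d) give
\[
|\ip{L_t}{f^2}|\le\|L_t\|_{D+1}\|f\|_{2+2/D}^2\le D^{t/2}\|L_t\|_2\cdot e^2\|f\|_2^2 .
\]
Sum over $1\le t\le2D$, and note that $\sum_tD^{t/2}\|L_t\|_2\le\varepsilon$ by Cauchy-Schwarz.\qed

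\subsubsection*{Proof of Theorem \ref{thm:sharp}}
\noindent{\bf Part (a).}
Here $\tau\gtrsim K$ and $\tau_0=o(K)$, so Lemma \ref{lem:margin} gives $\delta\ge(1-o(1))\Delta$. By Lemma \ref{lem:facts}(e), $\alpha_1\le\varrho+2\sqrt\varrho+o_P(1)$. Thus \eqref{eq:accept} holds with $q=1$. Tightness follows because \eqref{eq:final} then holds on all of $\mathcal C$.

\medskip\noindent{\bf Part (b), Step 1: The testing problem.}
Fix a small $\epsilon'>0$, and let $n'=\lfloor\epsilon'd\rfloor$ and $\eta=\epsilon'/K$. Let $b_a$ be Bernoulli$(\eta)$, and let $\tilde b_a=(b_a-\eta)/\sqrt{\eta(1-\eta)}$. Let $\mu$ be the law of
\[
\xi_a=\sqrt{1-\epsilon'}\,\tilde b_a+\sqrt{\epsilon'}\,N(0,1).
\]
Then $\hat\mu_j=(1-\epsilon')^{j/2}\,\EE\,\mathsf h_j(\tilde b_a)$, and $\hat\mu_1=\hat\mu_2=0$.

The identity $\sqrt{j!}\,\mathsf h_j(y)=\EE(y+iN(0,1))^j$ gives $|\mathsf h_j(y)|\le e^{j/2}(1+|y|)^j$. Hence $|\hat\mu_j|\le2\eta(4e/\eta)^{j/2}$ for $j\ge3$.

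Let $Y\in\RR^{n'\times d}$ be either standard Gaussian or have $\mu$ planted in every column. Lemma \ref{lem:lowdeg} applies with $j_0=3$, $g=4e/\eta$ and $D=\lfloor d^{\epsilon/5}\rfloor$. Indeed, both $x$ and $d\eta^2x^3$ are $O(KD^{9/2}/\sqrt d)=o(1)$.

\medskip\noindent{\bf Step 2: The reduction.}
Draw a standard Gaussian $E^0\in\RR^{n\times d}$. Draw $R$ uniformly among the orthogonal matrices that map the row space of $Y$ onto the span of the top $n'$ right singular vectors of $E^0$. Put $E=E^0R$ and $X=ZA^T+E$, with a fresh $Z$.

If $Y$ is Gaussian, then its row space is uniform. So $R$ is Haar distributed and independent of $E^0$, and $X\sim\QQ$. It remains to show that if $Y$ is planted, then $G^*$ is suboptimal with probability $1-o(1)$.

\medskip\noindent{\bf Step 3: The gain from the noise.}
Take $G_0=\{a:b_a=1\}$ in Lemma \ref{lem:swap}, and let $\hat\xi=\xi/\|\xi\|$. By Chebyshev's and Markov's inequalities,
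\begin{gather*}
|G_0|=(\epsilon'+o_P(1))m,\qquad \|\xi\|^2=(1+o_P(1))d,\qquad \|B^*\xi\|^2=O_P(K),\\
\frac1{|G_0|}\Bigl(\sum_{a\in G_0}\xi_a\Bigr)^2=(1-\epsilon'+o_P(1))d .
\end{gather*}
Hence $\hat\xi^TF\hat\xi\ge1-\epsilon'-o_P(1)$.

Let $\Xi=E^TE/n-I$, so that $\|\Xi\|=O_P(1)$ and $\tr\Xi=o_P(d)$. The vector $\xi$ lies in the row space of $Y$. By Lemma \ref{lem:facts}(e),
\[
\vartheta:=\hat\xi^T\Xi\hat\xi\ge\varrho+2\sqrt\varrho-\epsilon''-o_P(1),
\]
where $\epsilon''\to0$ as $\epsilon'\to0$.

Given $(b,\xi)$, the law of the row space of $Y$ is invariant under rotations that fix $\xi$. So $\Xi$ has the same conditional law as $R_1^T\Xi R_1$, where $R_1$ is an independent uniform rotation of this kind. Such a rotation leaves $\vartheta$ unchanged, and
\[
\EE_{R_1}R_1^T\Xi R_1=\vartheta\,\hat\xi\hat\xi^T+\frac{\tr\Xi-\vartheta}{d-1}\,(I-\hat\xi\hat\xi^T).
\]
The map $R_1\mapsto\ip{R_1^T\Xi R_1}F$ is $2\|\Xi\|\|F\|_F$-Lipschitz. Lemma \ref{lem:facts}(f) and $\tr F=0$ now give $\ip\Xi F=\vartheta\,\hat\xi^TF\hat\xi+o_P(1)$.

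\medskip\noindent{\bf Step 4: The loss from the signal.}
Given $E$ and $F$, the term $\ip{AZ^TZA^T}F/n$ has mean $\frac{m\Delta}2\ip{B^*}F$ and variance $O(1/n)$. The cross term $2\ip{ZA^T}{EF}/n$ has mean zero and variance $O(\|E\|^2/n^2)=o_P(1)$. By Lemma \ref{lem:swap},
\[
\ip SF\ge(1-\epsilon')(\varrho+2\sqrt\varrho-\epsilon'')-(1+\epsilon')\frac{m\Delta}2-o_P(1).
\]
For small enough $\epsilon'$, this is positive with probability $1-o(1)$.\qed

\section{Some Technical Lemmas}
We collect the standard results used above.

\begin{lemma}\label{lem:facts}
Below, $C$ and $c$ are absolute positive constants.
\begin{enumerate}
\item[(a)] \emph{\cite{V}} If $E\in\RR^{n\times d}$ has independent $N(0,\Gamma)$ rows, then
\[
\|E^TE/n-\Gamma\|\le C\|\Gamma\|\bigl(d/n+\sqrt{d/n}\bigr)
\]
with probability at least $1-2e^{-d}$.
\item[(b)] \emph{(Bernstein \cite{V})} Let $(x_i,y_i)$, $i\le n$, be i.i.d.\ centered Gaussian pairs with unit variances. For $0\le t\le1$, the probability that $|n^{-1}\sum_ix_iy_i-\EE x_1y_1|>t$ is at most $2e^{-cnt^2}$.
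\item[(c)] \emph{(Matrix Chernoff \cite{T})} Let $M_i\succeq0$ be independent $N\times N$ matrices with $\|M_i\|\le R$. For $t\ge2e\|\sum_i\EE M_i\|$, the probability that $\|\sum_iM_i\|\ge t$ is at most $N2^{-t/R}$.
\item[(d)] \emph{(Hypercontractivity \cite{J})} A polynomial $f$ of degree at most $t$ in Gaussian variables satisfies $\|f\|_p\le(p-1)^{t/2}\|f\|_2$ for all $p\ge2$.
\item[(e)] \emph{(Marchenko-Pastur; Geman)} Let $E\in\RR^{n\times d}$ be standard Gaussian, with $d/n\to\varrho$. The empirical spectral law of $E^TE/n$ converges in probability to a law whose support has right endpoint $(1+\sqrt\varrho)^2$. The largest eigenvalue converges in probability to this endpoint.
\item[(f)] \emph{\cite{M}} If a function on $SO(N)$, $N\ge3$, is $1$-Lipschitz in the Frobenius norm, then its variance under Haar measure is at most $C/N$.
\end{enumerate}
\end{lemma}

\end{document}
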